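\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\refund}{\mathrm{Refund}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
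\allowdisplaybreaks

\title{A Fourth-Root Law for Hints in\\ Oracle-Efficient Smoothed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the regret of oracle-efficient smoothed online learning depends on the number of \emph{hints}, that is, unlabeled samples from the base measure. For classes of VC dimension $d$ and $\sigma$-smooth adversaries, the algorithm of Haghtalab, Han, Shetty and Yang \cite{HHSY22} draws about $T^2/\sqrt\sigma$ hints and has regret $\tO(\sqrt{dT}\sigma^{-1/4})$. Without hints, regret of order $\sqrt{dT/\sigma}$ is unavoidable. We show that with $m\ge d$ hints in total, the rate for oracle-efficient learners is
\[
\sqrt{dT/\sigma}\cdot\max\{\sigma,\,d/m\}^{1/4}.
\]
Our lower bound holds for randomized, improper learners with superpolynomial running time. It loses one logarithmic factor when $d$ is polynomial in $1/\sigma$, and a factor $\sigma^{-o(1)}$ for suitable $d=\sigma^{-o(1)}$. Our algorithm attains the rate up to a factor $\tO(d^{3/2})$ against adversaries that adapt to past data but do not see the predictions. For these adversaries, this determines the optimal exponents of $T$, $\sigma$ and $m$. The algorithm uses hints in a new way: it recovers lost regret by reducing the noise on a hint when the label of that hint becomes uncertain.
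\end{abstract}

\section{Introduction}

Smoothed analysis narrows the gap between online and offline learning. If every instance is drawn from a distribution with density at most $1/\sigma$ relative to a base measure $\mu$, then VC classes are learnable online \cite{RST11,HRS21}, and an empirical risk minimization (ERM) oracle suffices to learn them efficiently \cite{HHSY22,BDGR22}. The algorithms of \cite{HHSY22} stabilize ERM with \emph{self-generated hints}: samples from $\mu$ that are given random labels and added to the data. In this paper, we ask
\begin{quote}
\centering\emph{how much regret can an oracle-efficient learner save with a given number of hints?}
\end{quote}

\paragraph{Hints as a Resource.}
Hints are free when $\mu$ is uniform on a known set. When $\mu$ describes a population, each hint is an unlabeled example that has to be collected. The Poissonized follow-the-perturbed-leader (FTPL) algorithm of \cite{HHSY22} draws about $T/\sqrt\sigma$ new hints in every round, so it uses far more unlabeled than labeled data. At the other extreme, \cite{VBRS26} recently gave an oracle-efficient algorithm that uses no hints. Its regret grows as $\sigma^{-1/2}$ instead of $\sigma^{-1/4}$, and this loss is necessary \cite{Bla25}. We are not aware of an earlier tradeoff between these extremes for oracle-efficient learners.

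\paragraph{Hints and Computation.}
For an oracle-based learner, hints have a computational role as well as a statistical one, since they tell it where to query the class. Our hard instances isolate this role. Their classes have at most $2^d$ elements, so a learner that could list the class would have regret $O(\sqrt{dT})$ with no hints at all.

\subsection{Main Results}

Throughout, $m$ is the total number of hints, and
\begin{equation}\label{eq:rate}
\eps=\min\big\{1,\max\{\sigma,d/m\}\big\},\qquad R_m=\sqrt{dT/\sigma}\cdot\eps^{1/4}.
\end{equation}
Table~\ref{tab} compares our results with earlier ones.

\begin{table}[h]
\centering\footnotesize
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|c|c|}\hline
&Hints&Regret Bound&Scope&Reference\\\hline
Lower&$0$&$\Omega(\sqrt{dT/\sigma})$&all learners, $\sigma\le1/2$&\cite{Bla25}\\
Bounds&unlimited&$\Omega(\sqrt T(d/\sigma)^{1/4})$&proper learners, time $o(\sqrt{d/\sigma})$&\cite{HHSY22}\\
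&$m$&$R_m/(2^{O(L)}\log(2/\sigma))$&all learners, time $Q$ as in \eqref{eq:cond}&Thm~\ref{thm:lower}\\\hline
Upper&$0$&$\tO(d\sqrt{T/\sigma})$&all smooth adversaries&\cite{VBRS26}\\
Bounds&$\approx T^2/\sqrt\sigma$&$\tO(\sqrt{dT}\sigma^{-1/4})$&all smooth adversaries&\cite{HHSY22}\\
&$m$&$\tO(d^{3/2}R_m)$&non-reactive adversaries&Thm~\ref{thm:upper}\\\hline
\end{tabular}
\caption{\small Regret for binary classification. All bounds are capped at order $T$, and all upper bounds are oracle-efficient. The integer $L\ge1$ is a free parameter.}\label{tab}
\end{table}

\paragraph{Lower Bounds.}
Theorem~\ref{thm:lower} shows that $m$ hints reduce the regret of an efficient learner by a factor of at most about $(m/d)^{1/4}$, and that the improvement stops at $m=d/\sigma$. Halving the regret therefore takes sixteen times as many hints. The theorem allows running time roughly $\exp(d\,\eps^{1/(2L)}2^{-O(L)})$. At the endpoint $m\ge d/\sigma$ it applies even to a known uniform base measure, and gives the $\sigma^{-1/4}$ dependence conjectured in \cite[Section 5]{HHSY22}.

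\paragraph{Upper Bounds and Algorithms.}
Theorem~\ref{thm:upper} shows that the fourth root is attained for every $m$. The hints are drawn once,  and their number need not grow with $T$. Combining the two theorems, a budget of $\sigma^{-\gamma}$ hints, $\gamma\in[0,1]$, has optimal regret $\sqrt T\,\sigma^{-1/2+\gamma/4}$, up to factors polynomial in $d$ and subpolynomial in $T/\sigma$ (Corollary~\ref{cor:exponent}).

The upper bound has two limitations. It exceeds the lower bound by a factor $d^{3/2}$. It also requires a \emph{non-reactive} adversary, which may adapt to all past instances and labels but not to the learner's predictions. Against reactive adversaries we obtain the same regret with $m$ new hints per round (Corollary~\ref{cor:reactive}).

\subsection{Technical Overview}

\paragraph{Regions that the Hints Miss.}
A region of mass $\eps\approx d/m$ can hold $d$ threshold-like problems, many of which contain no hint. On these, the learner is no better off than with an unknown base measure. Using the decoy construction of \cite{Wu26}, we arrange $\eps^{-1/2}$ such regions in sequence, so that the oracle reveals nothing about a region before the adversary reaches it. Their total mass is $\sqrt\eps$, which yields regret $\sqrt{dT\sqrt\eps/\sigma}=R_m$.

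\paragraph{Refunds from Uncertain Hints.}
Perturbing the hints cannot stabilize predictions on a set that contains no hint. Our algorithm accepts this instability and compensates for it. We show that the instability of Gaussian FTPL is controlled by the $\mu$-mass of the points whose label is \emph{ever} uncertain. The hints are a sample from $\mu$, so a corresponding fraction of them also become uncertain. Lowering the noise on a hint at that moment lowers the potential of the algorithm, which contributes a negative term to the regret. We call this term a \emph{refund}, and choose the noise level so that refunds cancel the instability.

\paragraph{Log-Concavity.}
Two difficulties arise, and log-concavity resolves both. First, a label may be uncertain with only a small probability, and the instability charged to it must be proportional to that probability. We obtain this by conditioning on the hypothesis that is drawn. Second, lowering the noise changes which points are uncertain, so the hints are no longer an independent sample. We prove a one-sided comparison inequality, under which a relative change of about $1/d$ in the variances has a bounded effect. A random choice of the noise level substitutes for the other side.

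\subsection{Related works}

\paragraph{Smoothed Online Learning.}
The model is due to \cite{RST11}, and \cite{HRS21} introduced the coupling that handles adaptive adversaries. The first oracle-efficient algorithms \cite{HHSY22,BDGR22} sample from $\mu$. For unknown $\mu$, \cite{BRS24} analyzed ERM with well-specified labels, \cite{Bla25} found the optimal agnostic rate, and \cite{VBRS26} gave an efficient algorithm. From \cite{VBRS26} we take the Gaussian perturbation of past instances, the comparison with exponential weights on a cover, and the norm comparison for convex hulls. Our use of cumulative densities follows \cite{XFBJK23,BRS24}. Selling at a random dyadic threshold is a standard device in one-way trading \cite{EFKT01}. The refunds and the localized stability bound that they pay for are, to our knowledge, new.

\paragraph{Oracle Lower Bounds.}
The lower bounds in \cite{HHSY22,BDGR22} adapt \cite{HK16}. They concern proper learners with running time below roughly $\sigma^{-1/2}$ for fixed $d$. The closest work to our lower bound is \cite{Wu26}, which proves that polynomially many oracle calls cannot avoid $\sqrt{T\log|\cH|}$ mistakes in realizable transductive learning. We use its recursive composition and its main lemma. With unlimited hints, our construction is essentially that composition with the label noise of \cite{BPS09}. The dependence on $m$ comes from replacing its base case by chains of unseen points, in the spirit of \cite{BDGR22,Bla25,AHR25}.

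\section{Preliminaries}

Let $\cH\subseteq\{\pm1\}^{\cX}$ have VC dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions. In round $t$ the learner sees $x_t$, predicts $\hy_t\in\{\pm1\}$, and then sees $y_t$. We write
\[
\regret=\sum_{t=1}^T\ind{\hy_t\ne y_t}-\min_{h\in\cH}\sum_{t=1}^T\ind{h(x_t)\ne y_t}.
\]
The notation $\tO$ hides powers of $\log(2dT/\sigma)$. Constants $c,C,C_0,\dots$ are positive and absolute.

\begin{definition}[ERM Oracle]
Given a list of pairs $(x_i,a_i)\in\cX\times\R$, the oracle returns some $h\in\cH$ that maximizes $\sum_ia_ih(x_i)$. The hypothesis is a black box that can be evaluated at any point, at any later time. A learner \emph{runs in time $Q$} if, on every transcript, it uses at most $Q$ calls, listed pairs and evaluations in total.
\end{definition}

The learner has no other access to $\cH$, and must work for every rule of breaking ties. In the lower bound, all other computation is free.

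\subsection{Smoothed Online Learning with $m$ Hints}

\begin{definition}[Smooth Adversaries]
An adversary is \emph{$\sigma$-smooth} with respect to $\mu$ if $(x_t,y_t)$ is adapted to a filtration $(\cF_t)$ and the law of $x_t$ given $\cF_{t-1}$ has a $\mu$-density $p_t\le1/\sigma$. In general $\cF_{t-1}$ may include the earlier predictions. The adversary is \emph{non-reactive} if $\cF_T$ is independent of the learner's hints and coins. It is a \emph{product} adversary if, in addition, the pairs $(x_t,y_t)$ are independent.
\end{definition}

An \emph{$m$-hint learner} knows $\cX,T,d,\sigma$ and receives i.i.d.\ samples $z_1,\dots,z_m\sim\mu$ before the first round. It has no other access to $\mu$.

\subsection{Random Embeddings}

A \emph{random embedding} $E:\{\pm1\}^s\to\{\pm1\}^{bs}$ consists of a uniform $s$-subset of $[bs]$ and an independent uniform mask in $\{\pm1\}^{bs}$. To form $E(f)$, write $f$ on the subset in order, write $+1$ elsewhere, and multiply coordinatewise by the mask.

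\begin{lemma}[{\cite[Lemmas 4.1 and 4.2]{Wu26}}]\label{lem:wu}
For all integers $s,K\ge1$ and odd $b\ge3$, there is a nonempty set $\cC\subseteq\{\pm1\}^{bs}$ of size at most $K$ such that, for every nonempty $F\subseteq\{\pm1\}^s$ and every $a\in\R^{bs}$,
\[
\Pr_E\Big[\max_{f\in F}\ip a{E(f)}>\max_{c\in\cC}\ip ac\Big]\le\sqrt2\,(bs+1)\,|F|^{1/(b+1)}K^{-1/2}.
\]
\end{lemma}
For $K>2^{bs}$, one takes $\cC$ to be the whole cube.

\subsection{Gaussian Averages of Log-Concave Functions}

We use Pr\'ekopa's theorem \cite{Pre73}: integrating out some variables of a log-concave function leaves a log-concave function. The following consequences are proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $F:\R^n\to[0,1]$ be log-concave, and let $g$ be a standard Gaussian vector with $u=\E F(g)>0$.
\begin{enumerate}
\item[(a)] $\|\E[gF(g)]/u\|_2^2\le2\log(1/u)$.
\item[(b)] If $1\le w_i\le1+\kappa$ for all $i$, then $\E F(\sqrt{w_1}g_1,\dots,\sqrt{w_n}g_n)\le u^{1/(1+\kappa)}$.
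\end{enumerate}
\end{lemma}

\section{Lower Bound for Learning with $m$ Hints}

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
There is a constant $C$ with the following property. Let $T,d,Q,L\ge1$ and $m\ge0$ be integers, let $\sigma\in(0,1]$, and suppose that
\begin{equation}\label{eq:cond}
d\ge C^L\,\eps^{-1/(2L)}\log(2Qd/\sigma).
\end{equation}
Then there is a finite domain on which every $m$-hint learner running in time $Q$ has
\[
\E[\regret]\ge\frac1{40}\min\Big\{T,\ \frac{R_m}{C^L\log(2/\sigma)}\Big\}
\]
for some class with $|\cH|\le2^d$, some ERM oracle, some base measure and some $\sigma$-smooth product adversary. If $m\ge d/\sigma$, the base measure can be taken uniform on the domain.
\end{theorem}

\subsection{The Hard Instance}

Let $b$ be the largest odd integer not exceeding $\eps^{-1/(2L)}$, and set
\[
k=\Big\lfloor\frac{d}{2\cdot3^L\log_2(2/\sigma)}\Big\rfloor,\qquad
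r=\max\Big\{1,\Big\lfloor\frac{k\eps}{4d\sigma}\Big\rfloor\Big\},\qquad
n=\lfloor k/\sigma\rfloor .
\]
By \eqref{eq:cond}, $k\ge1$. We have
\begin{equation}\label{eq:params}
krb^{2L}\le n,\qquad\frac{m(r-1)}n\le\frac12,\qquad krb^L\ge\frac{k^2\sqrt\eps}{8\cdot3^Ld\sigma}.
\end{equation}
The first inequality uses $r\le\eps/\sigma$ and $b^{2L}\le1/\eps$. For the second, $r>1$ forces $\sigma<\eps\le d/m$, and $n\ge k/(2\sigma)$. The third uses $b\ge\eps^{-1/(2L)}/3$ and $r\ge k\eps/(8d\sigma)$.

We build a random class $F\subseteq\{\pm1\}^{krb^{2\ell}}$ and a target in $F$ for each level $\ell=0,\dots,L$. The recursion forms a $b$-ary tree with $b^L$ leaves.

\paragraph{Leaves.}
The \emph{chain} of a vector $v\in\{\pm1\}^r$ is the set
\[
\{v\}\cup\big\{(v_1,\dots,v_{i-1},-v_i,1,\dots,1):i\in[r]\big\}.
\]
Its projection on the first $i$ coordinates depends only on $v_1,\dots,v_{i-1}$. A level-$0$ class is the product of the chains of $k$ independent uniform vectors. Its target is the concatenation of these vectors.

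\paragraph{Internal Nodes.}
To pass from level $\ell$ to level $\ell+1$, take independent level-$\ell$ pairs $(F^1,v^1),\dots,(F^b,v^b)$ and independent random embeddings $E_1,\dots,E_b$. The new target is $(E_1(v^1),\dots,E_b(v^b))$. The new class is the union, over $j\in[b]$, of the \emph{branches}
\[
\{E_1(v^1)\}\times\dots\times\{E_{j-1}(v^{j-1})\}\times E_j(F^j)\times\cC_\ell^{\,b-j}.
\]
The decoy set $\cC_\ell$ is needed only when $b\ge3$. To define it, put
\[
\alpha=\frac1{50QLb},\qquad A=\frac{2(n+1)^2}{\alpha^2},\qquad e_0=k\log_2(2/\sigma),\qquad e_{\ell+1}=3e_\ell+b\log_2(2A),
\]
and apply Lemma~\ref{lem:wu} with $K=\lceil A\,2^{2e_\ell/(b+1)}\rceil$.

A level-$\ell$ class has at most $2^{e_\ell}$ elements. Indeed, $(r+1)^k\le2^{e_0}$ and $b\,2^{e_\ell}K^{b-1}\le2^{e_{\ell+1}}$. The probability in Lemma~\ref{lem:wu} is therefore at most $\alpha$. Also, $\log(2A)=O(\log(2Qd/\sigma))$, so for large $C$ condition \eqref{eq:cond} gives
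\[
e_L\le3^Le_0+\tfrac12\,3^Lb\log_2(2A)\le d .
\]

\paragraph{Domain and Base Measure.}
Let $\cX=[n]\times[50Q]$. Draw independent uniform passwords $\omega_1,\dots,\omega_n\in[50Q]$, and call the points $(c,\omega_c)$ \emph{atoms}. The measure $\mu$ is uniform on the atoms. Each vector $f$ in the level-$L$ class defines a hypothesis, which equals $f_c$ on atom $c$ for $c\le krb^{2L}$ and equals $+1$ everywhere else. This gives a class $\cH$ with $|\cH|\le2^d$ and a target $h^\star\in\cH$. If $r=1$, which is the case when $m\ge d/\sigma$, we omit the passwords and take $\cX=[n]$.

\paragraph{Oracle.}
The oracle maximizes a linear objective recursively. At a leaf, it picks the lexicographically first maximizer in each chain. At an internal node, it optimizes each branch, using a recursive call for $F^j$ and a fixed rule for each copy of $\cC_\ell$. It returns the best branch, breaking ties toward smaller $j$. The recursive call is well defined because $\ip a{E_j(f)}$ is affine in $f$.

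\paragraph{Adversary.}
The adversary visits the leaves from left to right and spends $r$ phases in each. Every phase lasts $\tau=\max\{k,\lceil T/(rb^L)\rceil\}$ rounds, and the game stops after round $T$. In phase $i$ of a leaf, $x_t$ is the atom at position $i$ of a uniformly random one of its $k$ chains. This distribution is $\sigma$-smooth because $k/n\ge\sigma$. Independently in each round, $y_t=h^\star(x_t)$ with probability $(1+\beta)/2$, where $\beta=\frac14\sqrt{k/\tau}$.

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{lemma}[The Target Stays Unpredictable]\label{lem:error}
For every $t\le T$, $\Pr[\hy_t\ne h^\star(x_t)]\ge1/10$. The probability includes the choice of the instance.
\end{lemma}

\begin{proof}
Suppose round $t$ belongs to phase $i$ of some leaf, and consider the path from the root to this leaf. We compare the real run, up to the prediction $\hy_t$, with a \emph{reference run}. It uses the same instance, hints, coins and data, with two changes.
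\begin{enumerate}
\item At each node of the path, the oracle ignores all branches to the right of the path.
\item If the learner uses a point $(c,\omega)$ in a call or an evaluation before atom $c$ has appeared as a hint or an instance, that point is treated as a non-atom. This change is omitted if $r=1$.
\end{enumerate}

\emph{The runs rarely differ.} In the reference run, a password that has not appeared is independent of the learner's view. So the probability that the second change is ever applied to an actual atom is at most $Q/(50Q)$.

Now take a node of the path, let $j^\star$ be its child on the path, and let $(a^1,\dots,a^b)$ be the objective passed to this node in some call. Suppose that
\begin{equation}\label{eq:dominated}
\max_{f\in F^j}\ip{a^j}{E_j(f)}\le\max_{c\in\cC_\ell}\ip{a^j}c\qquad\text{for all }j>j^\star .
\end{equation}
Since $v^j\in F^j$ for every $j$, a blockwise comparison shows that no branch $j>j^\star$ beats branch $j^\star$. Hence, if \eqref{eq:dominated} holds at every node of the path, induction from the leaf upward shows that the first change does not affect the answer.

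The reference run, including the objectives passed down the path, is independent of $(F^j,E_j)$ for $j>j^\star$. Neither its oracle nor the data up to round $t$ involve these objects, and the hints are uniform atoms. By Lemma~\ref{lem:wu}, \eqref{eq:dominated} fails somewhere in the reference run with probability at most $QLb\alpha=1/50$. Considering the first step at which the runs differ, we conclude that they differ with probability at most $0.04$.

\emph{The reference run often errs.} Let $v$ be the vector defining the chain that contains $x_t$. Call this chain \emph{safe} if no hint lies at a position greater than $i$ in it. Given everything except the hints, it is safe with probability at least $1/2$, by \eqref{eq:params}. Safety does not depend on $v$.

On a safe chain, the reference run neither puts weight on nor evaluates a position greater than $i$. For such objectives, the first $i$ coordinates of the lexicographically first maximizer are the lexicographically first maximizer over the projected chain. The projection does not depend on $v_i$. Outside the leaf, $v_i$ occurs only in the ignored branches. Thus $v_i$ affects the learner's view only through the labels of the $N$ earlier visits to the atom $x_t$, where $\E N\le\tau/k$.

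Condition on the hints, the instances $x_1,\dots,x_t$, and all of the construction except $v_i$. Then $h^\star(x_t)$ is a fixed sign times the uniform bit $v_i$. Each label of this atom contributes KL divergence $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$ between the two values of $v_i$. By Pinsker's inequality, on a safe chain the prediction differs from $h^\star(x_t)$ with probability at least $(1-\sqrt{2\beta^2N})/2$. Since $2\beta^2\E N\le1/8$, the reference run errs with probability at least $(1-\sqrt{1/8})/4>0.16$. Subtracting $0.04$ proves the lemma.
\end{proof}

Comparing the learner with $h^\star$, and using $\tau\le\max\{k,2T/(rb^L)\}$, we obtain
\[
\E[\regret]\ge\beta\sum_{t=1}^T\Pr[\hy_t\ne h^\star(x_t)]\ge\frac T{40}\sqrt{\frac k\tau}\ge\frac1{40}\min\Big\{T,\sqrt{Tkrb^L/2}\Big\}.
\]
By \eqref{eq:params}, the last square root is at least $\frac k{4d}3^{-L/2}R_m\ge R_m/(C^L\log(2/\sigma))$. Some fixed instance achieves at least this average, and for a fixed instance the adversary is a product adversary. This proves Theorem~\ref{thm:lower}.

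\section{Oracle-Efficient Learning with $m$ Hints}

\begin{theorem}[Regret Upper Bound]\label{thm:upper}
For every $m\ge0$, there is an $m$-hint learner with running time $\mathrm{poly}(T,d,1/\sigma)$ that has
\[
\E[\regret]\le\tO\big(d^{3/2}R_m\big)
\]
for every class of VC dimension at most $d$, every base measure, and every non-reactive $\sigma$-smooth adversary. The learner is proper: it chooses a hypothesis in $\cH$ before seeing $x_t$.
\end{theorem}

We discard all but $\lfloor d/\sigma\rfloor$ hints, which changes $R_m$ by at most a constant factor. If fewer than $\max\{d,4\}$ remain, then $\eps\ge1/4$. In that case the theorem follows from \cite[Theorem 3.1]{VBRS26}, which gives a proper learner with no hints, one oracle call per round, and expected regret $O(d\log^2(2T/\sigma)\sqrt{T/\sigma})$. So assume that $\max\{d,4\}\le m\le d/\sigma$.

For a large constant $C_0$, set
\begin{gather*}
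\delta=\Big(\frac\sigma{10Tm}\Big)^2,\qquad\Lambda=\log\frac1\delta,\qquad D=C_0d\Lambda,\qquad\eta=3D\Lambda,\qquad\kappa=\frac1{2D},\\
J=\lceil\log_2m\rceil,\qquad B=3\eta+d^{7/4}m^{-3/4}\sqrt{T/\sigma},\qquad v_j=(1+\kappa)^jB^2 .
\end{gather*}
Note that $B^2\le v_j\le2B^2$ for $0\le j\le J$. For $I\subseteq[m]$ and positive variances $w=(w_i)_{i\in I}$, define the perturbed score
\[
S_t^{I,w}(h)=\sum_{s<t}(y_s+g_s)h(x_s)+\sum_{i\in I}\sqrt{w_i}\,g_i'\,h(z_i),
\]
where $g_s,g_i'$ are independent standard Gaussians. We write $\E_g$ and $\Pr_g$ for averages over this noise alone. The \emph{margin} at $x$ is the absolute difference between the best score with $h(x)=1$ and the best score with $h(x)=-1$. It is infinite if only one label is possible. The \emph{uncertainty} of $x$ is
\[
q_t(x;I,w)=\Pr\nolimits_g\big[\text{the margin of $S_t^{I,w}$ at $x$ is at most }2B\big].
\]
A scalar in place of $w$ means that all variances are equal.

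\begin{algorithm}[h]
\caption{Gaussian FTPL with Refunds}\label{alg}
\DontPrintSemicolon
\KwIn{$T,d,\sigma$ and hints $z_1,\dots,z_m$}
Draw $j\in\{0,\dots,J-1\}$ with probability $2^j/(2^J-1)$, and $\theta$ uniformly from $\{2^{-1},\dots,2^{-J}\}$.\;
$I\gets[m-j]$, and $w_i\gets v_{j+1}$ for all $i\in I$.\;
\For{$t\gets1$ \KwTo $T$}{
\For{each $i\in I$ that has not been released}{
Estimate $q_t(z_i;I\setminus\{i\},v_{j+1})$ to within $1/(4m)$ by sampling.\;
If the estimate is at least $\theta$, \emph{release} hint $i$ by setting $w_i\gets v_j$.\;}
Draw fresh noise, and call the oracle to get $\hh_t\in\arg\max_{h\in\cH}S_t^{I,w}(h)$.\;
Observe $x_t$, predict $\hh_t(x_t)$, and receive $y_t$.\;}
\end{algorithm}

One margin is computed by two oracle calls, which put a dominating positive or negative weight on $x$. With $O(m^2\Lambda)$ samples per estimate, all estimates are accurate with probability $1-\delta$. Let $w^t$ denote the variances used for the prediction in round $t$, and $w^0$ the initial variances.

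\subsection{Stability and Refunds}

We first record two properties of smooth data, which adapt arguments from \cite{HRS21,VBRS26} and are proved in Appendix~\ref{app:regular}. Let $\rho_t=\sum_{s<t}p_s$. A \emph{disagreement mixture} is a function $x\mapsto\Pr[h(x)\ne h'(x)]$, for some random pair $(h,h')\in\cH^2$.

\begin{lemma}[Regular Data]\label{lem:regular}
With probability at least $1-\delta$, the data are \emph{regular}, meaning that:
\begin{enumerate}
\item[(i)] any $h,h'\in\cH$ with $\mu(h\ne h')\le\delta$ disagree on $x_t$ for at most $D$ rounds $t$;
\item[(ii)] for all $t$ and all disagreement mixtures $\psi$, \ $\int\psi^2\rho_t\,d\mu\le C\sum_{s<t}\psi(x_s)^2+Cd\Lambda^2$.
\end{enumerate}
\end{lemma}

The analysis uses a finite class $\cG\subseteq\cH$ that the algorithm never computes. By the standard covering bound \cite{Hau95}, $\cH$ can be partitioned into $e^{O(d\Lambda)}$ parts of $\mu$-diameter at most $\delta$. Refine this partition according to the labels of the hints, and let $\cG$ contain one representative of each part. By Sauer's lemma, $|\cG|\le e^D$.

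Let $\cN$ be the event that $|g_s|\le\Lambda$ for all $s$, so $\Pr_g[\cN]\ge1-\delta$. For regular data, on $\cN$,
\begin{equation}\label{eq:proxy}
\text{every $h\in\cH$ has the same hint labels as its representative, and a score within $\eta$ of it.}
\end{equation}
Indeed, the scores differ by at most $2D(1+\Lambda)\le\eta$.

Let $\pi_t$ be the random distribution on $\cG$ with $\pi_t(f)\propto\exp S_t^{I,w^t}(f)$. Define the potential, the instability and the total refund by
\begin{gather*}
\Phi_t(w)=\E_g\log\sum_{f\in\cG}\exp S_t^{I,w}(f),\qquad
a_t(x)=\E_g\,\pi_t\big\{f:f(x)\ne\hh_t(x)\big\},\\
\refund=\sum_{t=1}^T\big(\Phi_t(w^{t-1})-\Phi_t(w^t)\big).
\end{gather*}

\begin{lemma}[Regret Decomposition]\label{lem:decomp}
$2\,\E[\regret]\le O(B\sqrt{mD})+e^4\,\E\sum_t\int a_tp_t\,d\mu-\E[\refund]$.
\end{lemma}

\begin{proof}
Fix the noise in $S_t^{I,w^t}$. Put $s=\hh_t(x_t)$, $p=\pi_t\{f:f(x_t)\ne s\}$ and $\xi=y_t+g_t$. Then
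\[
\log\sum_f\pi_t(f)e^{\xi f(x_t)}=\xi s+\log(1-p+pe^{-2\xi s})\le\xi s+pe^{-2\xi s}.
\]
The average of $e^{-2\xi s}$ over $g_t$ is at most $e^4$. Therefore
\[
\Phi_{t+1}(w^t)-\Phi_t(w^t)\le y_t\,\E_g\hh_t(x_t)+e^4a_t(x_t).
\]
The left sides sum to $\Phi_{T+1}(w^T)-\Phi_1(w^0)+\refund$. The Gaussian maximal inequality gives $\Phi_1(w^0)\le D+2B\sqrt{mD}$. Jensen's inequality gives $\Phi_{T+1}(w^T)\ge\max_{f\in\cG}\sum_ty_tf(x_t)$. This maximum is within $2D$ of the maximum over $\cH$ for regular data, and within $2T$ always. Finally, $a_t$ is determined by the past data, the hints and the coins, so $\E\,a_t(x_t)=\E\int a_tp_t\,d\mu$. The identity $2\cdot\ind{\hy\ne y}=1-\hy y$ finishes the proof.
\end{proof}

The next three lemmas relate both remaining terms to the mass of points that are ever uncertain,
\[
V_j=\E\int\max_{t\le T}q_t(x;[m-j],v_j)\,d\mu(x)\in[0,1],\qquad j=0,\dots,J .
\]
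The variances in this definition are fixed, so $V_j$ does not involve any decision of the algorithm.

\begin{lemma}[Variance Comparison]\label{lem:compare}
If $w_i\le w_i'\le(1+\kappa)w_i$ for all $i\in I$, then $q_t(x;I,w')\le e\,q_t(x;I,w)+\delta$.
\end{lemma}

\begin{lemma}[Localized Stability]\label{lem:stability}
For regular data and every $\lambda\in(0,1]$,
\[
\sum_{t=1}^T\int a_tp_t\,d\mu\le1+C\eta\left(\frac TB+\lambda Td\Lambda^2+\frac\Lambda{\lambda\sigma}\Big(\delta+\int\max_{t\le T}q_t(x;I,w^t)\,d\mu(x)\Big)\right).
\]
\end{lemma}

\begin{lemma}[Size of the Refund]\label{lem:refund}
$\E[\refund\mid j]\ge c\,\dfrac{Bm}{DJ}\,V_{j+1}-O(B)$.
\end{lemma}

\subsubsection{Changing the Variances: Proof of Lemma \ref{lem:compare}}

A score depends only on the pattern of the hypothesis on the past instances and the hints in $I$. Distinct patterns tie with probability zero. Split the event ``the margin at $x$ is at most $2B$'' according to the best pattern with $h(x)=1$ and the best pattern with $h(x)=-1$. Up to null sets, this is a partition into polyhedra in the space of noise vectors. By Sauer's lemma there are at most $e^D$ of them.

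Suppose that a polyhedron has probability $u$ under $w$. By Lemma~\ref{lem:gauss}(b), its probability under $w'$ is at most $u^{1-\kappa}$. This is at most $eu$ if $u\ge e^{-2D}$, and at most $e^{1-2D}$ otherwise. Sum over the polyhedra and use $e^{1-D}\le\delta$. \qed

\subsubsection{Upper Bounding Instability: Proof of Lemma \ref{lem:stability}}

Fix $t$, and abbreviate $S=S_t^{I,w^t}$, $\pi=\pi_t$, $\hh=\hh_t$ and $q(x)=q_t(x;I,w^t)$. Let $M=S(\hh)$ and $Z=\sum_{f\in\cG}e^{S(f)}$. By \eqref{eq:proxy}, $\log Z\ge M-\eta$ on $\cN$. For $f\in\cG$ define
\begin{gather*}
W_f=\frac{e^{S(f)}}Z\,e^{(S(f)-M)/\eta},\qquad
\chi_f(x)=\pi\{f':f'(x)\ne f(x)\}+\frac1\eta\ind{\hh(x)\ne f(x)},\\
u_f=\E_gW_f,\qquad\psi_f(x)=\E_g[W_f\chi_f(x)]/u_f .
\end{gather*}
Then $0<W_f\le\pi(f)$, so $\sum_fu_f\le1$. The function $W_f$ is log-concave in the noise, because $M$ and $\log Z$ are convex. Also, $\psi_f/2$ is a disagreement mixture.

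On $\cN$, the hypotheses with $S(f)<M-3\eta$ have total $\pi$-mass at most $e^{D-2\eta}\le\delta$. All others satisfy $\pi(f)\le e^3W_f$. Hence
\begin{equation}\label{eq:a}
a_t(x)\le e^3\eta\sum_fu_f\psi_f(x)+2\delta .
\end{equation}

\paragraph{Step 1: $\psi_f$ is small on the past.}
For $s<t$ we have $\partial\log W_f/\partial g_s=2f(x_s)\chi_f(x_s)$ almost everywhere. Gaussian integration by parts gives $\E_g[g_sW_f]/u_f=2f(x_s)\psi_f(x_s)$. By Lemma~\ref{lem:gauss}(a),
\[
\sum_{s<t}\psi_f(x_s)^2\le\tfrac12\log(1/u_f).
\]
Since $\sum_fu_f\log(1/u_f)\le D+1$, Lemma~\ref{lem:regular}(ii) yields
\begin{equation}\label{eq:past}
\sum_fu_f\int\psi_f^2\rho_t\,d\mu=O(d\Lambda^2).
\end{equation}

\paragraph{Step 2: $\psi_f$ is large only at uncertain points.}
Fix $x$ and $f$. Let $W_f(r)$ be the value of $W_f$ when $r\cdot\ind{h(x)\ne f(x)}$ is added to every score $S(h)$. It is jointly log-concave in $r$ and the noise. By Pr\'ekopa's theorem, $u_f(r)=\E_gW_f(r)$ is log-concave.

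The shift increases $\log Z$ by at least $r\,\pi\{f':f'(x)\ne f(x)\}$, by Jensen's inequality. It increases $M$ by at least $r\,\ind{\hh(x)\ne f(x)}$. Thus $W_f(r)\le W_fe^{-r\chi_f(x)}$, and the right derivative of $\log u_f(r)$ at $0$ is at most $-\psi_f(x)$. Log-concavity now gives
\begin{equation}\label{eq:hazard}
u_f(B)\le u_f\,e^{-B\psi_f(x)} .
\end{equation}

Next, suppose that $\cN$ holds and the margin at $x$ exceeds $2B$. Then $p=\pi\{f:f(x)\ne\hh(x)\}$ is at most $e^{D+\eta-2B}$. If $f(x)=\hh(x)$, the shift by $B$ leaves $M$ unchanged and multiplies $Z$ by at most $1+pe^B$. Since $B\ge3\eta$,
\[
\sum_f\big(W_f-W_f(B)\big)\le p+pe^B\le2e^{-\eta}\le\delta .
\]
In every case this sum is at most $1$. Taking expectations gives $\sum_f(u_f-u_f(B))\le q(x)+2\delta$. With \eqref{eq:hazard} and $1-1/e\ge1/2$, we conclude that
\begin{equation}\label{eq:local}
\sum_fu_f\,\ind{\psi_f(x)\ge1/B}\le2q(x)+4\delta .
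\end{equation}

\paragraph{Step 3: Summing over time.}
Let $\nu_t=2p_t$ where $\rho_t<1/\sigma$, and $\nu_t=p_t^2/\rho_t$ elsewhere. At every point,
\begin{equation}\label{eq:amgm}
p_t\psi_f\le\frac{p_t}B+\lambda\rho_t\psi_f^2+\frac{\nu_t}\lambda\ind{\psi_f\ge1/B}.
\end{equation}
This is clear if $\psi_f<1/B$. Otherwise it follows from $\psi_f\le2$ and $\lambda\le1$ when $\rho_t<1/\sigma$, and from the AM--GM inequality when $\rho_t\ge1/\sigma$.

At any point, the rounds with $\rho_t<1/\sigma$ contribute at most $4/\sigma$ to $\sum_t\nu_t$. In the other rounds $p_t\le\rho_t$, so $\nu_t\le\frac2\sigma\log(\rho_{t+1}/\rho_t)$. Hence $\sum_t\nu_t\le(4+2\log T)/\sigma$ everywhere.

Multiply \eqref{eq:amgm} by $u_f$, sum over $f$ and $t$, and integrate. The first term gives at most $T/B$. The second gives $O(\lambda Td\Lambda^2)$, by \eqref{eq:past}. By \eqref{eq:local}, the third gives at most
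\[
\frac{4+2\log T}{\lambda\sigma}\int\Big(2\max_tq_t(x;I,w^t)+4\delta\Big)\,d\mu(x).
\]
Together with \eqref{eq:a} and $2\delta T\le1$, this proves the lemma. \qed

\subsubsection{Lower Bounding the Refund: Proof of Lemma \ref{lem:refund}}

By convexity, $\Phi_t$ is nondecreasing in each variance. So every release contributes a nonnegative amount to $\refund$.

Suppose that the data are regular and all estimates are accurate, which has probability at least $1-2\delta$. Consider the release of hint $i$ in round $t$, and let $w$ be the variances of the other hints at that moment. The estimation error is at most $1/(4m)\le\theta/2$, so $q_t(z_i;I\setminus\{i\},v_{j+1})\ge\theta/2$. Let $\mathcal U$ be the event that $\cN$ holds and the margin of $S_t^{I\setminus\{i\},w}$ at $z_i$ is at most $2B$. By Lemma~\ref{lem:compare} and $\delta\le\theta/200$,
\[
\Pr\nolimits_g[\mathcal U]\ge(\theta/2-\delta)/e-\delta\ge\theta/8 .
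\]

Fix all noise except $g_i'$, and suppose that $\mathcal U$ holds. Let $Z_\pm$ be the sum of $\exp S_t^{I\setminus\{i\},w}(f)$ over $f\in\cG$ with $f(z_i)=\pm1$, and let $A=\frac12\log(Z_+/Z_-)$. By \eqref{eq:proxy}, $|A|\le(2B+\eta+D)/2\le2B$. As a function of the variance $v$ of hint $i$, the conditional potential is a constant plus $\E\log\cosh(A+\sqrt v\,g_i')$. For $v\in[B^2,2B^2]$, its derivative is
\[
\tfrac12\,\E\operatorname{sech}^2(A+\sqrt v\,g_i')\ge\tfrac12\operatorname{sech}^2(1)\,\Pr\big[|A+\sqrt v\,g_i'|\le1\big]\ge c_1/B .
\]
The release lowers $v$ by $\kappa v_j\ge\kappa B^2$. It therefore contributes at least $c_1\kappa B\theta/8$ to the refund.

Let $\bar q_i=\max_tq_t(z_i;I\setminus\{i\},v_{j+1})$, which does not depend on $\theta$. With accurate estimates, hint $i$ is released whenever $\bar q_i\ge2\theta$. If $\bar q_i\ge2/m$, then one of the $J$ values of $\theta$ lies in $[\bar q_i/4,\bar q_i/2]$. Thus
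\[
\E_\theta\big[\theta\,\ind{\bar q_i\ge2\theta}\big]\ge\frac{\bar q_i-2/m}{4J}.
\]
The adversary is non-reactive, so $z_i\sim\mu$ is independent of the data and of the other $m-j-1$ hints in $I$. Hence $\E[\bar q_i\mid j]=V_{j+1}$. Now sum over the $m-j\ge m/2$ hints in $I$. The excluded event reduces this lower bound by $O(\kappa Bm\delta)=O(B)$. \qed

\subsubsection{Completing the Proof of Theorem \ref{thm:upper}}

The variances always lie in $[v_j,(1+\kappa)v_j]$. By Lemma~\ref{lem:compare}, the integral of $\max_tq_t$ in Lemma~\ref{lem:stability} has conditional expectation at most $eV_j+\delta$ given $j$. Irregular data add at most $\delta T$ to the expected instability. So for a constant $C_1$ and every $\lambda\in(0,1]$,
\[
e^4\,\E\Big[\sum_t\int a_tp_t\,d\mu\ \Big|\ j\Big]\le O\Big(1+\frac{\eta T}B+\eta\lambda Td\Lambda^2\Big)+\frac{C_1\eta\Lambda}{\lambda\sigma}(V_j+\delta).
\]
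Let $P=cBm/(2DJ)$, with $c$ from Lemma~\ref{lem:refund}, and choose $\lambda=C_1\eta\Lambda/(\sigma P)$. Suppose first that $\lambda\le1$. Given $j$, uncertain points then cost $PV_j$ and earn a refund of $2PV_{j+1}$. The average over $j$ telescopes:
\[
\sum_{j=0}^{J-1}\frac{2^j}{2^J-1}\,P\,(V_j-2V_{j+1})=\frac{P\,(V_0-2^JV_J)}{2^J-1}\le\frac P{m-1}=O(B).
\]
Since also $P\delta=O(B)$, Lemma~\ref{lem:decomp} gives
\[
\E[\regret]\le O\Big(B\sqrt{mD}+\frac{\eta T}B+\eta\lambda Td\Lambda^2\Big)=\tO\Big(B\sqrt{dm}+\frac{dT}B+\frac{d^4T}{\sigma mB}\Big).
\]
If $\lambda>1$, the same bound holds because its third term exceeds $T$.

Let $X=d^{9/4}m^{-1/4}\sqrt{T/\sigma}=d^{3/2}R_m$. Substituting $B$ and using $\sigma m\le d$, the bound becomes $\tO(X+d^{3/2}\sqrt m)$. If $X\ge T$, the theorem is trivial. Otherwise $X\ge X^2/T=d^{9/2}/(\sigma\sqrt m)\ge d^{7/2}\sqrt m$, so the bound is $\tO(X)$. \qed

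\section{Discussion, Additional Results, and Open Problems}

\paragraph{The Optimal Exponent.}
The gap between our bounds does not affect the exponent of $\sigma$.

\begin{corollary}[Fourth-Root Law]\label{cor:exponent}
Fix $\gamma\ge0$, and consider learners with $\lceil\sigma^{-\gamma}\rceil$ hints and running time $\mathrm{poly}(T,d,1/\sigma)$. Such a learner can guarantee expected regret $\mathrm{poly}(d,\log(2T/\sigma))\cdot\sqrt T\,\sigma^{-a}$ against all non-reactive $\sigma$-smooth adversaries if and only if
\[
a\ge\frac12-\frac{\min\{\gamma,1\}}4 .
\]
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}. For necessity, let $\sigma\to0$, and take $T=\lceil\sigma^{-2}\rceil$, $L=\lceil\sqrt{\log(1/\sigma)}\rceil$ and $d=\lceil(10C)^L\rceil=\sigma^{-o(1)}$, with $C$ from Theorem~\ref{thm:lower}. Since $\eps^{-1/(2L)}\le e^{L/2}$ and $\log Q=O(L^2)$, condition \eqref{eq:cond} holds for small $\sigma$. The theorem gives regret at least $\sqrt T\,\sigma^{-1/2+\min\{\gamma,1\}/4+o(1)}$.
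\end{proof}

\paragraph{Reactive Adversaries.}
The lower bound applies to reactive adversaries as well, since they include product adversaries. The upper bound extends to them by the usual resampling argument.

\begin{corollary}[Reactive Adversaries]\label{cor:reactive}
With $m$ new hints in each round, a polynomial-time learner has expected regret $\tO(d^{3/2}R_m)$ against every $\sigma$-smooth adversary.
\end{corollary}

\begin{proof}
In round $t$, rerun the learner of Theorem~\ref{thm:upper} on the recorded data, with new hints and coins, and output its prediction on $x_t$. Consider one more independent copy of that learner, which only watches the resulting data. In every round, it has the same expected loss as our learner. For this copy the adversary is non-reactive, so Theorem~\ref{thm:upper} applies.
\end{proof}

\paragraph{Open Problems.}
Two gaps remain.
\begin{enumerate}
\item Our bounds differ by a factor $d^{3/2}$. A factor $d$ comes from comparing the oracle's answer with exponential weights in \eqref{eq:a}. A factor $\sqrt d$ comes from releasing only a $\kappa$ fraction of each variance. We expect $R_m$ to be the correct rate up to logarithmic factors.

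\item It is argued in \cite[Appendix D.6]{HHSY22} that the algorithm there needs fresh hints against adaptive adversaries. Theorem~\ref{thm:upper} shows that adaptivity to past data does not create such a need. An adversary that sees the predictions, however, may locate the hints and steer the uncertainty away from them, which would defeat Lemma~\ref{lem:refund}.
\end{enumerate}

\paragraph{Open Question.}
\emph{Can an oracle-efficient learner with $\mathrm{poly}(d,\log T)/\sigma$ hints in total achieve regret $\mathrm{poly}(d,\log(T/\sigma))\sqrt T\sigma^{-1/4}$ against reactive adversaries?}

\appendix

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

Let $\E_F$ denote expectation under the Gaussian law reweighted by $F/u$, and let $\bar g=\E_Fg$.

(a) By Jensen's inequality and $F\le1$,
\[
e^{\|\bar g\|^2}\le\E_Fe^{\ip{\bar g}g}\le e^{\|\bar g\|^2/2}/u .
\]

(b) By Pr\'ekopa's theorem, $a\mapsto\log\E F(g+a)$ is concave. Its Hessian at $0$ is the covariance matrix of $g$ under $\E_F$, minus the identity. Hence $\E_F[g_i^2-1]\le\bar g_i^2$ for each $i$.

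Let $\ell(s)=-\log\E F(w_1^{s/2}g_1,\dots,w_n^{s/2}g_n)$. Differentiating the Gaussian density and using (a),
\[
-\ell'(0)=\frac12\sum_i(\log w_i)\,\E_F[g_i^2-1]\le\frac12\log(1+\kappa)\,\|\bar g\|^2\le\log(1+\kappa)\,\ell(0).
\]
Rescaling coordinates preserves log-concavity, so the same argument gives $-\ell'(s)\le\log(1+\kappa)\,\ell(s)$ for every $s$. Integrating yields $\ell(1)\ge\ell(0)/(1+\kappa)$. \qed

\section{Proof of Lemma \ref{lem:regular}}\label{app:regular}

\paragraph{Part (i).}
Let $K=\lceil\sigma^{-1}\log(4T/\delta)\rceil$. The coupling lemma \cite{HRS21,BDGR22} provides $TK$ i.i.d.\ samples from $\mu$, in $T$ groups of $K$, such that each $x_t$ belongs to group $t$ except with total probability $Te^{-\sigma K}\le\delta/4$. The sets $\{h\ne h'\}$ form a class of VC dimension $O(d)$. By the relative-deviation VC inequality, with probability $1-\delta/4$ each such set $A$ contains at most
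\[
2TK\mu(A)+O\big(d\log(2TK)+\Lambda\big)
\]
of the samples. If $\mu(A)\le\delta$, this is $O(d\Lambda)$, which is at most $D$ for large $C_0$.

\paragraph{Part (ii).}
Fix a $\delta$-cover of $\cH$ in $\mu$-distance, of size $e^{O(d\Lambda)}$, and let $\mathcal A$ be the family of its disagreement sets. Replace both hypotheses in the mixture $\psi$ by their neighbors in the cover, and call the result $\psi'$. By (i), $\sum_s(\psi-\psi')^2(x_s)\le2D$. Also $\int(\psi-\psi')^2\rho_t\,d\mu\le2\delta T/\sigma\le1$. So it suffices to treat mixtures of indicators of sets in $\mathcal A$.

For a fixed set $U$, write $\rho_t(U)=\int_U\rho_t\,d\mu$ and $N_t(U)=\sum_{s<t}\ind{x_s\in U}$. Since $1-1/e\ge1/2$, the process $\exp(\rho_t(U)/2-N_t(U))$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-a}$,
\begin{equation}\label{eq:ville}
\rho_t(U)\le2N_t(U)+2a\qquad\text{for all }t.
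\end{equation}
For each dyadic $\gamma\in[1/T,1]$, let $k=\lceil12\Lambda/\gamma\rceil$, and consider the sets
\[
U=\Big\{x:\frac1k\sum_{i\le k}\ind{x\in A_i}\ge\frac\gamma2\Big\},\qquad A_1,\dots,A_k\in\mathcal A .
\]
By a union bound, with probability $1-\delta/2$, \eqref{eq:ville} holds for all $\gamma$ and all these sets, with $a=O(d\Lambda^2/\gamma)$.

On this event, fix a mixture $\psi$ and draw $A_1,\dots,A_k$ independently from it. By the Chernoff bound, $U$ contains a point with $\psi\ge\gamma$ with probability at least $1/2$, and a point with $\psi\le\gamma/4$ with probability at most $1/T$. Averaging \eqref{eq:ville} over $U$ gives
\[
\rho_t(\psi\ge\gamma)\le4N_t(\psi>\gamma/4)+O(d\Lambda^2/\gamma).
\]
Multiply by $4\gamma^2$ and sum over $\gamma$. The claim follows from $\rho_t(\cX)\le T$ and the pointwise inequalities
\[
\psi^2\le\frac4{T^2}+\sum_\gamma4\gamma^2\ind{\psi\ge\gamma},\qquad\sum_\gamma\gamma^2\ind{\psi>\gamma/4}\le22\,\psi^2 .
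\]
\qed

\end{document}
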